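# Limits on the Age of Coded Updates in Gossip Networks Under Static and Mobile Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source turns each update into $n$ keys, any $k$ of which must reveal nothing, and nodes gossip only the keys that the source gave them. Bayram, Bastopcu, Belabbas and Başar analyzed this system with every update encoded separately. In large networks their version age is linear in $k$ with memory and exponential in $k$ without it. We determine how far arbitrary causal encoders, including nonlinear ones, can lower these ages. We keep the key size and the forwarding rules, assume independent uniform updates and perfect secrecy, and give receivers a decoding buffer. On a homogeneous network in full subscription with $k=o(n)$, the optimal age with memory is asymptotic to $\lambda_s/((\lambda_s+\lambda_e)n)$, where $\lambda_s$ and $\lambda_e$ are the update and gossip rates. Under memoryless forwarding on the same network, the answer depends on the eavesdropper. If its $k$ taps may move at every update, the exponential growth is unavoidable, and we find the optimum to within one version. If the taps are fixed, the optimum is bounded independently of $k$, and we find it exactly for slow gossip. As the network size and then $k$ grow, the transition occurs where taps move at the gossip rate. For these two extreme eavesdroppers, we also determine each node's optimal memoryless age on an arbitrary network, up to a factor of four and an additive constant.

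## I. Introduction

When status updates travel over links that may be overheard, a source can protect them by splitting each one into keys. In a $(k,n)$ threshold scheme (TSS) such as Shamir's [1], $k+1$ keys determine the update and $k$ keys say nothing about it. The protection delays the receiver, which has to collect the keys.

Bayram et al. [2], [3] measured this delay in gossip networks by the version age [4]. On a large homogeneous network where every node receives a key, they obtained

$$\frac{k\lambda_s}{\lambda_e}\ \text{ with memory},\qquad \Big(1+\frac{\lambda_s}{\lambda_e}\Big)^k-1\ \text{ without memory}. \tag{1}$$

They proposed more informative keys and nonlinear decryption as future work [3]. In this work, we ask how much of (1) is forced by secrecy. The source may use any encoder, and a receiver may decode from keys of several versions. The key size and the forwarding rules stay as in [3].

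Coding has been used to lower the age of gossip without secrecy [5], and secure gossip has been studied for a fixed batch of messages [6]. Work on age under eavesdropping, such as [7], [8], compares the ages of the receiver and the eavesdropper. We know of no earlier lower bound on the age of gossip over all perfectly secret encoders.

Several of our tools are known. The closest idea is that of Khalil et al. [9], who send one-time pads ahead of delay-sensitive data on a fading channel. Shares are also distributed ahead of secrets in [10]. We use wiretap hashing [11], ramp sharing [12], the cut argument of secure network coding [13], and the notion of a mobile adversary [14]. Even spacing of rate-limited updates is familiar from energy harvesting [15]. In our setting, a single symbol per version must both update its recipient and carry pads to the other nodes. We derive an entropy inequality for this conflict and give codes in which one key does both jobs.

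Our main contributions are the following:

- With memory, on a homogeneous network in full subscription with $k=o(n)$, the optimal age is $(1+o(1))\lambda_s/((\lambda_s+\lambda_e)n)$. This holds with the full secrecy guarantee of TSS (Theorem 1).
- Without memory, we give a lower bound for every network and subscription type (Theorem 2). On homogeneous networks, under the guarantee of TSS, it shows that the age in [3] can be divided by at most $2(1+\lambda_e/\lambda_s)$, up to half a version. We find the asymptotically best factor.
- Against fixed taps, on a homogeneous network in full subscription, we remove the exponential growth. We find the exact memoryless optimum when $(n-k)\lambda_e\le(n-1)\lambda_s$ (Theorem 3).
- On large networks of this type, we locate the transition between bounded and exponential age as the taps move faster (Theorem 4).

Sec. II gives the model and Sec. III the coding tools. Secs. IV and V treat nodes with and without memory. Sec. VI evaluates the bounds, Sec. VII discusses the value of memory, and Sec. VIII concludes.

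## II. System Model and Metric

The network is that of [3]. A source serves $m$ receivers and is updated at the points $\tau_1<\tau_2<\cdots$ of a Poisson process of rate $\lambda_s$. Cycle $\ell$ is $[\tau_\ell,\tau_{\ell+1})$. At time $\tau_\ell$, each node in a set $\mathcal K^\ell$ of size $n$ receives one key. This set consists of $s$ fixed subscribers and $n-s$ other nodes, drawn uniformly and afresh. *Full subscription* means $s=n=m$. We assume $1\le k<n$.

Edge $(i,j)$ is activated by an independent Poisson process of rate $\lambda_{ij}$. In the *memory scheme*, $i$ then sends all keys that it has received from the source since the previous activation. In the *memoryless scheme*, it sends only its key of the current version, if it has one. A *scalable homogeneous network* (SHN) has $\lambda_{ij}=\lambda:=\lambda_e/(m-1)$ for all $i\ne j$. We write

$$\nu=n-k,\qquad p=\frac{\lambda}{\lambda+\lambda_s},\qquad \gamma=\frac{\lambda_s}{\lambda_s+\lambda_e}.$$

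In one cycle of an SHN, a given edge is activated with probability $p$, and a given node hears from nobody with probability $\gamma$.

The update times, the sets $\mathcal K^\ell$ and the activations form the *schedule*. The updates $W_\ell$ are independent and uniform on $\mathbb F_q$, with $q>m$, and are independent of the schedule. Entropies are in base $q$.

A *code* assigns keys $K_{i,\ell}\in\mathbb F_q$ to the nodes $i\in\mathcal K^\ell$. They are arbitrary functions of $W_{\le\ell}$, $\tau_{\le\ell}$, $\mathcal K^{\le\ell}$ and the source's private randomness. We set $K_{i,\ell}=0$ for $i\notin\mathcal K^\ell$.

**Definition 1.** Divide the versions into consecutive *epochs* of length $L\in\{1,2,\dots,\infty\}$. A *tap pattern* is a sequence of sets $\mathcal E_\ell$ of $k$ nodes that is constant on each epoch. A code is *$L$-secret* if, given the schedule, the keys $(K_{i,\ell})_{\ell\ge1,\,i\in\mathcal E_\ell}$ are independent of $(W_\ell)_{\ell\ge1}$ for every tap pattern.

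A tap reveals the keys issued to a node. It does not reveal what that node has decoded. The strongest case, $L=1$, is the guarantee of TSS. The weakest, $L=\infty$, still protects against anyone who listens to $k$ fixed links forever.

A node *knows* $W_\ell$ once the keys it has received and the schedule so far determine $W_\ell$ with certainty. The age $A_j(t)$ is the current version index minus the largest index known to $j$, which we take as $0$ if there is none. Its time average is

$$\Delta_j=\limsup_{T\to\infty}\frac{\mathbb E\int_0^{\tau_{T+1}}A_j(t)\,dt}{\mathbb E[\tau_{T+1}]}=\limsup_{T\to\infty}\frac1T\sum_{\ell=1}^T\mathbb E A_j[\ell], \tag{2}$$

where $A_j[\ell]=A_j(\tau_{\ell+1}^-)$. For the second equality, let $a(u)$ be the expected age at $\tau_\ell+u$ if no further update occurs. The cycle length is an independent exponential variable, so the expected integral over the cycle is $\int_0^\infty e^{-\lambda_su}a(u)\,du=\mathbb EA_j[\ell]/\lambda_s$.

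Let $\Delta^*(L)$ be the infimum of $\frac1m\sum_j\Delta_j$ over $L$-secret codes in the memory scheme. Let $\bar\Delta^*(L)$ be the same quantity in the memoryless scheme, and $\bar\Delta_j^*(L)$ the memoryless infimum for node $j$ alone. Memory only adds received keys, so $\Delta^*(L)\le\bar\Delta^*(L)$.

**Remark 1.** Here "memoryless" restricts what is forwarded. Unlike in [3], receivers may use keys of earlier versions to decode. No improvement is possible otherwise: a decoder restricted to one version needs $k+1$ of its keys, by secrecy, and TSS needs no more.

## III. Preliminaries on Pad Codes

Our bounds use the function

$$\varphi(x)=\sum_{a\ge1}(1-ax)^+,\qquad\text{which satisfies}\qquad \frac1{2x}-\frac12\le\varphi(x)\le\frac1{2x}. \tag{3}$$

The inequalities follow by comparison with the integral of the convex, nonincreasing function $a\mapsto(1-ax)^+$. The function $\varphi$ is continuous and nonincreasing on $(0,\infty)$ and vanishes on $[1,\infty)$.

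Suppose that a node learns the current update in the cycles $\lceil t/R\rceil$, $t\ge1$, for a rational $R\le1$. The gaps are $\lfloor1/R\rfloor$ or $\lceil1/R\rceil$, so a fraction $(1-aR)^+$ of the cycles have age at least $a$. This *even spacing* therefore has age $\varphi(R)$.

In a *pad code*, each key is the sum of a term that depends only on private randomness and a term that is either zero or a *ciphertext* $W_\ell+P$. No pad $P$ is used for two different updates. Suppose that, for every tap pattern, the pads are jointly uniform and independent of the tapped private terms. Then the code is secret, since given these terms and the updates, the ciphertexts are jointly uniform.

We deliver pads in two ways.

**Hashing.** Take $d>k$ independent uniform *shares* and multiply them by a $(d-k)\times d$ Vandermonde matrix. Any $d-k$ columns are invertible, so the resulting $d-k$ pads are uniform and independent of any $k$ shares.

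**Ramp sharing.** Let $P\in\mathbb F_q^N$ be a uniform vector of pads, $G$ a public $\nu\times N$ matrix, and $x_1,\dots,x_m$ distinct field elements. Take a polynomial $u$ of degree less than $n$ whose $k$ lowest coefficients are fresh and uniform and whose other coefficients are $GP$. The share of node $i$ is $u(x_i)$. Any $k$ shares are uniform and independent of $P$.

From $d$ shares, with $k\le d\le n$, eliminating the $k$ lowest coefficients leaves $d-k$ linearly independent equations in $GP$. If $G$ is uniform, these are equations in $P$ with independent uniform coefficients.

A system of $N+r$ such equations fails to determine $N$ unknowns with probability at most $q^{-r}$, by a union bound over nonzero kernel vectors. With Hoeffding's inequality, this gives the following fact.

**(F)** Let the number of uniform equations be a sum of $O(T)$ independent bounded variables, with mean exceeding the number of unknowns by $\Omega(T)$. Then decoding fails with probability $e^{-\Omega(T)}$. By averaging, one fixed choice of public coefficients achieves this for any fixed number of such systems at once.

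Our codes repeat in *frames* of $T$ cycles, where $T$ is large and suitably divisible. Ciphertexts are replaced by zero in the first two frames. The *ideal age* is the age that results from decrypting every ciphertext as soon as it is obtained.

**Lemma 1.** Suppose that for each frame $f\ge3$ there is an event $\mathcal G_f$, determined by the schedule of frames $f-2,f-1,f$, that fails with probability at most $\delta=e^{-\Omega(T)}$. Suppose that on $\mathcal G_f$, node $j$ knows the pads of frame $f$ at its start and obtains at least one of its ciphertexts. Then $\Delta_j$ is at most the ideal age plus $o(1)$ as $T\to\infty$.

**Proof:** Let $\ell$ lie in frame $f\ge4$. On $\mathcal G_{f-1}\cap\mathcal G_f$, the age $A_j[\ell]$ is at most the ideal one. If $A_j[\ell]>3rT$, then the independent events $\mathcal G_{f-1},\mathcal G_{f-4},\dots,\mathcal G_{f-3r+2}$ all fail. The expected excess is thus at most $3T(2\delta+\sum_{r\ge1}\delta^r)=o(1)$. ∎

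## IV. Optimal Age for Nodes with Memory

In this section, we consider an SHN in full subscription. We state the result, prove the entropy inequality behind its lower bound, and then give the codes.

**Theorem 1.** For an SHN in full subscription:

(a) $\Delta^*(L)\ge\dfrac{\gamma}{\nu+1}$ for every $L$.

(b) $\Delta^*(\infty)\le\dfrac{\gamma}{\nu-1}$ if $\nu\ge2$.

(c) $\Delta^*(1)\le\dfrac{\gamma\,d}{(d-k)(n-d)}$ for every integer $d$ with $k+2\le d<n$.

The lower bound rests on the fact that some updates cannot be decoded on arrival, even by a node that is told the entire past. Write $K_\ell=(K_{i,\ell})_i$ and $F_\ell=(W_{<\ell},K_{<\ell})$.

**Lemma 2.** In full subscription, given the schedule, every $\infty$-secret code satisfies

$$\frac1n\sum_{j=1}^n\sum_{\ell=1}^T H(W_\ell\mid F_\ell,K_{j,\ell})\ge\frac T{\nu+1}.$$

**Proof:** Let $\iota_{j,\ell}=I(W_\ell;K_{j,\ell}\mid F_\ell)$ and $J=\frac1n\sum_{j,\ell}\iota_{j,\ell}$. Since $H(W_\ell\mid F_\ell)=1$, the left side equals $T-J$.

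Let $Q=H(K_{\le T}\mid W_{\le T})$. The encoder is causal and each key is one symbol, so

$$Q=\sum_\ell H(K_\ell\mid F_\ell,W_\ell)\le\sum_{j,\ell}(1-\iota_{j,\ell})=n(T-J). \tag{4}$$

For a set $\mathcal E$ of $k$ nodes, secrecy gives

$$\begin{aligned}Q&\ge H(K_{\mathcal E,\le T}\mid W_{\le T})=H(K_{\mathcal E,\le T})\ge\sum_\ell H(K_{\mathcal E,\ell}\mid F_\ell)\\&=\sum_\ell I(W_\ell;K_{\mathcal E,\ell}\mid F_\ell)+\sum_\ell H(K_{\mathcal E,\ell}\mid F_\ell,W_\ell).\end{aligned}$$

We average over $\mathcal E$. Each term of the first sum is at least $\frac1k\sum_{j\in\mathcal E}\iota_{j,\ell}$, so that sum averages to at least $J$. Han's inequality [16] states that the average conditional entropy of $k$ out of $n$ variables is at least $k/n$ times their joint conditional entropy. Hence the second sum averages to at least $kQ/n$.

It follows that $J\le\nu Q/n$. By (4), $J\le\nu(T-J)$, which is the claim. ∎

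**Proof of Theorem 1:** *Lower bound.* The probability that $(F_\ell,K_{j,\ell})$ fails to determine $W_\ell$ is at least $H(W_\ell\mid F_\ell,K_{j,\ell})$. Independently of everything up to $\tau_\ell$, node $j$ hears from nobody in cycle $\ell$ with probability $\gamma$. When both events occur, $A_j[\ell]\ge1$. Lemma 2 and (2) give (a).

*Upper bound for fixed taps.* Fix $2\le g\le\nu$ and split the nodes into $g$ groups of size at most $\lceil n/g\rceil$. Divide each frame into blocks of $\nu$ cycles. In cycle $t\le g$ of a block, each node of group $t$ receives a fresh share as its key. Every other key is the ciphertext of the current update. Hash the $n$ shares of a block into $\nu$ pads, and use them two frames later.

Fixed taps reveal only $k$ shares per block, so the code is $\infty$-secret. Node $j$ knows the pads of frame $f$ if every edge into $j$ is activated in frame $f-1$. This fails with probability at most $n(1-p)^T$, so Lemma 1 applies.

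The ideal age at the end of a cycle is zero unless $j$ received a share and heard from no node outside its group. In that case it is one, because $j$ received a ciphertext in the previous cycle. At least $n-\lceil n/g\rceil\ge(n-1)(1-1/g)$ nodes lie outside the group. The ideal age is therefore at most

$$\frac1\nu\cdot\frac{\lambda_s}{\lambda_s+(1-1/g)\lambda_e}\le\frac{\gamma g}{(g-1)\nu}. \tag{5}$$

Taking $g=\nu$ gives (b).

*Upper bound for moving taps.* Fix $d$ nodes. Once every $d-k$ cycles, give them fresh shares, and hash these into $d-k$ pads for use two frames later. Every other key is the current ciphertext. Each batch of shares belongs to a single version, so the code is $1$-secret.

Lemma 1 applies as before. The ideal age, averaged over the nodes, is

$$\frac d{n(d-k)}\cdot\frac{\lambda_s}{\lambda_s+(n-d)\lambda}\le\frac{\gamma d}{(d-k)(n-d)}.\qquad∎$$

Taking $d=\lceil\sqrt{kn}\rceil$ gives the following scaling result.

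**Corollary 1.1.** For an SHN in full subscription with $k=o(n)$, we have $\Delta^*(L)=(1+o(1))\gamma/n$, uniformly in $L$ and in the rates.

## V. Optimal Age for Nodes without Memory

We first treat arbitrary rates and subscription types. We then sharpen the bounds for an SHN in full subscription.

### A. Arbitrary Network with $s$ Subscribers

Fix a node $j$. Let $\mathcal D^\ell$ be the set of nodes whose version-$\ell$ key reaches $j$ in cycle $\ell$, including $j$ itself if $j\in\mathcal K^\ell$. These sets are i.i.d. Put

$$D=|\mathcal D^1|,\qquad p_i=\Pr(i\in\mathcal D^1),\qquad y_i=|\{\ell\le L:i\in\mathcal D^\ell\}|.$$

For a vector $y$, let $\Sigma_k(y)$ be the sum of its entries other than the $k$ largest. Define

$$C_j(L)=\frac{\mathbb E\,\Sigma_k(y)}L\quad(L<\infty),\qquad C_j(\infty)=\Sigma_k(p_1,\dots,p_m),\qquad \Delta_j^0=\frac1{\Pr(D\ge1)}-1.$$

In particular, $C_j(1)=\mathbb E(D-k)^+$. The quantity $\Delta_j^0$ is the age when every key is the unencrypted update.

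**Theorem 2.** For every network, node $j$ and $L$,

$$\bar\Delta_j^*(L)\ge\max\{\Delta_j^0,\ \varphi(C_j(L))\}. \tag{6}$$

If $L\in\{1,\infty\}$ and $C=C_j(L)>0$, then

$$\bar\Delta_j^*(L)\le\left(\sqrt{\frac{1+C}{2C}}+\sqrt{\Delta_j^0}\right)^2. \tag{7}$$

By (3), the upper bound is at most four times the lower bound plus two. For a subscriber, $\Delta_j^0=0$ and the two bounds differ by at most one. The proof uses the following lemma.

**Lemma 3.** Let $M_T$ be the number of updates known to $j$ at the end of cycle $T$. Every $L$-secret code has $\mathbb EM_T\le TC_j(L)+O(1)$.

**Proof:** For finite $L$, round $T$ up to a multiple of $L$. Condition on the schedule, and let $Y$ be the keys received by $j$ in the first $T$ cycles.

For finite $L$, tap in each epoch the $k$ nodes that contribute most to $Y$ in that epoch. This choice is permitted, since secrecy holds for every pattern given the schedule. For $L=\infty$, tap the $k$ nodes with the largest $p_i$. Let $Z$ be the tapped keys.

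Given a value of $Y$, at most $T-M_T$ updates are undetermined. Hence, conditionally on the schedule,

$$\mathbb EM_T\le I(W_{\le T};Y)\le I(W_{\le T};Z)+H(Y\mid Z)=H(Y\mid Z).$$

The last term is at most the number of untapped keys in $Y$. Its mean over schedules is $TC_j(L)$. ∎

**Proof of Theorem 2:** *Lower bound.* If $A_j[\ell]=b$, then $\ell-b$ is zero or a known index. Thus each value $b$ occurs for at most $M_T+1$ cycles $\ell\le T$, and

$$\frac1T\sum_{\ell\le T}\Pr(A_j[\ell]\ge a)\ge\Big(1-\frac{a(\mathbb EM_T+1)}T\Big)^+.$$

Summing over $a\ge1$ and applying Lemma 3 and Fatou's lemma gives $\Delta_j\ge\varphi(C_j(L))$.

Moreover, $A_j[\ell]\ge a$ if $j$ receives no key in the last $a\le\ell$ cycles. Hence $\Delta_j\ge\sum_{a\ge1}\Pr(D=0)^a=\Delta_j^0$.

*Upper bound.* Let $h=\lfloor1/C\rfloor+1$ and $r=\lfloor(2h\Delta_j^0)^{1/2}\rfloor+1$. A frame has $N$ periods of $r+h$ cycles. In the first $r$ cycles of a period, every key is the ciphertext of the period's first update. The remaining $hN$ cycles of the frame deliver the $N$ pads of the next frame, as follows.

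- For $L=1$, each such cycle carries a fresh ramp sharing of the pad vector, with its own matrix $G$. This is $1$-secret. Node $j$ obtains $hCN$ equations on average, and $hC>1$.
- For $L=\infty$, associate with node $i$ a vector $S_i$ of $\lfloor(1-\varepsilon)hp_iN\rfloor$ fresh shares. Its keys are public random linear combinations of $S_i$, of which $j$ receives $hp_iN$ on average. For each $t$, hash the $t$th coordinates of the vectors that have one, provided there are more than $k$ of them. This is $\infty$-secret. The number of pads is $\Sigma_k$ of the vector of lengths. It is at least $(1-\varepsilon)hCN-m\ge N$ for small $\varepsilon$ and large $N$.

Node $j$ misses all ciphertexts of a frame with probability $\Pr(D=0)^{rN}$. Together with (F), this shows that Lemma 1 applies.

To bound the ideal age, charge each version $v$ with the cycles $\ell\ge v$ that end before $j$ obtains a version at least $v$. The charges sum to the total age, and each has three parts:

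1. The wait until a period starts averages $(r+h-1)/2$ cycles.
2. The number of ciphertext cycles missed after that has mean $\Delta_j^0$.
3. Each wholly missed period adds $h$ cycles. The number of such periods has mean $((1+1/\Delta_j^0)^r-1)^{-1}\le\Delta_j^0/r$, and is zero if $\Delta_j^0=0$.

The ideal age is therefore at most

$$\frac{r+h-1}2+\Delta_j^0+\frac{h\Delta_j^0}r\le\Big(\sqrt{h/2}+\sqrt{\Delta_j^0}\Big)^2.$$

Since $h\le(1+C)/C$, we obtain (7). ∎

The memoryless age found in [3, Thm. 4] can be written as $\bar\Delta_j^{\rm TSS}=1/\Pr(D>k)-1$. We now compare it with the best code that has the same secrecy guarantee.

**Corollary 2.1.** Consider an SHN with any subscription type, and let $\Gamma=1+(\nu-1)p\le1+\lambda_e/\lambda_s$. Then

$$\bar\Delta_j^*(1)\ge\frac{1+\bar\Delta_j^{\rm TSS}}{2\Gamma}-\frac12 .$$

For a subscriber, the optimum exceeds this bound by at most one. If the rates are fixed, $n/m$ is bounded away from zero and $k\to\infty$, then $\bar\Delta_j^*(1)\sim\bar\Delta_j^{\rm TSS}/(2\Gamma)$ for both node types.

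**Proof:** When $j$ receives its $(k+1)$th key of a cycle, the other $\nu-1$ keys are at other nodes. Each arrives before the cycle ends with probability $p$. Hence $C_j(1)=\Gamma\Pr(D>k)$, and the first two claims follow from (3), (6) and (7).

For the last claim, $\Delta_j^0\le\lambda_s/(n\lambda)$ stays bounded, while $\Pr(D>k)\le(1-\gamma)^k\to0$. ∎

**Remark 2.** With keys of $B$ symbols, the same proof gives the lower bound $\varphi(BC_j(L))$. On an SHN with fixed rates, bounded age under $1$-secrecy thus requires keys exponentially long in $k$.

### B. Scalable Homogeneous Network with Fixed Taps

The code of Theorem 2 sends ciphertexts and pads in different cycles. In full subscription, one key can carry both. We add to the common ciphertext a mask that the recipient can predict and the other nodes cannot. The recipient removes the mask and reads the ciphertext. The other nodes remove the ciphertext and read the mask.

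**Theorem 3.** For an SHN in full subscription:

(a) If $\nu\lambda\le\lambda_s$, then $\bar\Delta^*(\infty)=\varphi(\nu p)$. Otherwise, $\bar\Delta^*(\infty)\le1/(\nu+1)$.

(b) $\bar\Delta^*(\infty)\le\dfrac{\gamma g}{(g-1)\nu}$ for every integer $g$ with $2\le g<\nu-1/p$.

**Proof:** *Lower bound.* We have $p_j=1$ and $p_i=p$ for $i\ne j$. Hence $C_j(\infty)=\nu p$, and (6) applies.

*Upper bound in (a).* Take a positive rational $R<\min\{\nu p,\nu/(\nu+1)\}$ and let $N=RT/\nu$. Each frame has $\nu N$ evenly spaced ciphertext cycles. Designate $N$ of its other cycles as *loading cycles*, which is possible since $(\nu+1)N\le T$.

For each frame $f\ge3$, draw uniform vectors $S_1^f,\dots,S_n^f\in\mathbb F_q^N$. Hash them coordinatewise into the $\nu N$ pads of that frame. Set $S_i^2=0$. In frame $f$, the loading cycles give node $i$ the $N$ coordinates of $S_i^{f+2}$. In every other cycle,

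$$K_{i,\ell}=\langle v_\ell,S_i^{f+1}\rangle+z_\ell. \tag{8}$$

Here $v_\ell$ is a public random vector, and $z_\ell$ is the current ciphertext in a ciphertext cycle and zero otherwise. The private terms of node $i$ depend only on its own vectors, so the code is $\infty$-secret.

Node $j$ received $S_j^{f+1}$ in the previous frame, so it obtains $z_\ell$ from its own key at once. Whenever it hears $K_{i,\ell}$, it subtracts $z_\ell$ and obtains a uniform equation in $S_i^{f+1}$.

Consider the $N$ loading cycles of frame $f-1$ and the $T-N$ nonloading cycles of frame $f$. Node $j$ hears from $i$ in a $\mathrm{Bin}(T,p)$ number of them. Each of these removes an unknown or adds a uniform equation. Since $pT-N=\Omega(T)$, the argument for (F) shows that $j$ recovers all the vectors $S_i^{f+1}$, except with probability $e^{-\Omega(T)}$.

Lemma 1 gives age at most $\varphi(R)+o(1)$ at every node. Now let $R$ increase to its limit. The claim follows because $\nu p\le\nu/(\nu+1)$ is equivalent to $\nu\lambda\le\lambda_s$, and $\varphi(\nu/(\nu+1))=1/(\nu+1)$.

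*Upper bound in (b).* Use the code with $g$ groups from Theorem 1. Let $S_i^{f+2}$ be the $N=T/\nu$ shares that node $i$ receives in frame $f$. In the last $\nu-g$ cycles of each block, add masks as in (8). This changes neither the secrecy nor the ideal age (5). Each edge delivers $p(\nu-g)N$ equations per frame on average, and $p(\nu-g)>1$. Hence (F) and Lemma 1 apply. ∎

**Corollary 3.1.** For an SHN in full subscription with fixed rates and $k=o(n)$, we have $\bar\Delta^*(\infty)\to\varphi(\lambda_e/\lambda_s)$. If $\lambda_e>\lambda_s$, then moreover $\bar\Delta^*(\infty)\sim\gamma/n$.

**Proof:** Since $\nu\lambda\le\lambda_e$, $\nu\lambda\to\lambda_e$ and $\nu p\to\lambda_e/\lambda_s$, the limit follows from (a). If $\lambda_e>\lambda_s$, then $\nu-1/p\to\infty$, so we may let $g\to\infty$ in (b). Theorem 1(a) supplies the matching lower bound. ∎

### C. Scalable Homogeneous Network with Moving Taps

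We now interpolate between Corollaries 2.1 and 3.1. Let $X_L$ be the number of activations of edges into a given node during $L$ cycles. It is a sum of $L$ independent geometric variables on $\{0,1,\dots\}$ with mean $\lambda_e/\lambda_s$, and its law does not depend on $m$.

**Theorem 4.** Fix $k$, $L<\infty$ and the rates, and let $c=\mathbb E(X_L+1-k)^+/L$. For an SHN in full subscription, $\bar\Delta^*(L)\ge\varphi(c)$ for every $m$, and

$$\limsup_{m\to\infty}\bar\Delta^*(L)\le\varphi(c)+\frac1L .$$

**Proof:** *Lower bound.* The integers $y_i$, $i\ne j$, sum to at most $X_L$. Removing $y_j$ and the $k-1$ largest other entries leaves at most $(X_L+1-k)^+$. Hence $C_j(L)\le c$, and (6) applies.

*Upper bound.* Let $c_m=\mathbb E(|\mathcal D^1\cup\dots\cup\mathcal D^L|-k)^+/L$. The senders of the $X_L$ activations are independent and uniform on $m-1$ nodes, so they are distinct with probability tending to one. By dominated convergence, $c_m\to c$. It therefore suffices to achieve $\varphi(c_m)+1/L$.

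For $L=1$, the ramp code of Theorem 2 serves all nodes at once, since $D$ has the same law at each of them. It achieves $(1+c_m)/(2c_m)\le\varphi(c_m)+1$.

For $L\ge2$, take a positive rational $R<\min\{c_m,1\}$ and start with evenly spaced ciphertext cycles of density $R$. Move each one that is the first cycle of an epoch by one position, all in the same direction, and merge any that coincide.

A gap $x$ contributes $x(x-1)/2$ to the total age. Averaged over the two directions, this contribution rises by $1/2$ if exactly one endpoint moves and is otherwise unchanged. At most one cycle per epoch moves, so one of the directions gives ideal age at most $\varphi(R)+1/L$.

In each epoch, draw a fresh ramp sharing $u$ of the pads of the next frame. Send $K_{i,\ell}=u(x_i)+z_\ell$ throughout the epoch, with $z_\ell$ as in (8). A tap pattern reveals only $k$ values of each $u$, so the code is $L$-secret.

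Node $j$ learns $u(x_j)$ in the first cycle of the epoch, where $z_\ell=0$. It then obtains every $z_\ell$ at once, and it obtains $u(x_i)$ from every node $i$ that it hears. It collects $c_mT$ equations per frame on average, for at most $RT$ pads. Apply (F) and Lemma 1, and let $R$ increase to $\min\{c_m,1\}$. ∎

An eavesdropper that moves $k$ taps every $L$ versions moves $k\lambda_s/L$ taps per unit time. The next corollary compares this rate with the gossip rate.

**Corollary 4.1.** Consider an SHN in full subscription. Fix the rates and $\eta>0$, and let $L=\lceil k\lambda_s/\eta\rceil$. As $k\to\infty$, both the lower and the upper limit of $\bar\Delta^*(L)$ in $m$ are

$$\begin{cases}\varphi\big((\lambda_e-\eta)/\lambda_s\big)+o(1),&\eta<\lambda_e,\\ \Theta(\sqrt k),&\eta=\lambda_e,\\ e^{(\kappa+o(1))k},&\eta>\lambda_e,\end{cases}$$

where, in the last case,

$$\kappa=\ln\frac\eta{\lambda_e}-\Big(1+\frac{\lambda_s}\eta\Big)\ln\frac{\eta+\lambda_s}{\lambda_e+\lambda_s}>0.$$

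**Proof:** If $\eta<\lambda_e$, the law of large numbers in mean gives $c\to(\lambda_e-\eta)/\lambda_s$. If $\eta=\lambda_e$, the central limit theorem and bounded normalized second moments give $c=\Theta(k^{-1/2})$.

If $\eta>\lambda_e$, restarting the clocks at the $k$th activation gives

$$\Pr(X_L\ge k)\le Lc\le(1+L\lambda_e/\lambda_s)\Pr(X_L\ge k).$$

The event $X_L\ge k$ says that at least $k$ of the first $k+L-1$ activations and updates are activations. Hence

$$\Pr(X_L\ge k)=\Pr(\mathrm{Bin}(k+L-1,1-\gamma)\ge k)=e^{-(\kappa+o(1))k}$$

by Stirling's formula. Theorem 4 and (3) complete all three cases. ∎

## VI. Discussion and Numerical Results

The table evaluates the formulas for an SHN in full subscription with $n=100$, $k=10$ and $\lambda_s=15$. Each interval is a proved range for the optimum.

| Scheme | Code | $\lambda_e=10$ | $\lambda_e=50$ |
|---|---|---|---|
| Memory | TSS [3] | 15.7 | 3.15 |
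| Memory | best $1$-secret | [0.0065, 0.0129] | [0.00253, 0.00494] |
| Memory | best $\infty$-secret | [0.0065, 0.0068] | [0.00253, 0.00260] |
| Memoryless | TSS [3] | $1.27\times10^4$ | 14.4 |
| Memoryless | best $1$-secret | [3976, 3978] | [1.48, 2.48] |
| Memoryless | best $\infty$-secret | 0.398 | [0.00253, 0.00261] |

All our codes are linear, so nonlinear encoding or decryption can gain at most the gaps between our bounds.

The upper bounds are approached as the frame length grows. For each frame length, the decoding buffer holds at most three frames of keys and the start-up lasts two frames. We have not optimized either cost.

## VII. Discussion on the Value of Memory

The memory critical gossip rate of [3] is the least $\lambda_e$ at which the two schemes differ by at most $\varepsilon$. For TSS, it grows without bound with $k$. Optimal codes behave differently. Consider an SHN in full subscription with $k=o(n)$.

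Against fixed taps, Corollaries 1.1 and 3.1 show that the difference between the two optima tends to $\varphi(\lambda_e/\lambda_s)$. For every $\lambda_e$, it is at least $\varphi(\lambda_e/\lambda_s)-1/(\nu-1)$, by (6) and Theorem 1(b). Since $\varphi(x)=1-x$ on $[1/2,1]$, the critical rate tends to $(1-\varepsilon)\lambda_s$ for $0<\varepsilon<1/2$, independently of $k$.

Against taps that move at every update, Corollaries 1.1 and 2.1 show that the difference is at least

$$\frac\gamma2\Big(1+\frac{\lambda_s}{\lambda_e}\Big)^k-\frac12-o(1).$$

Under this guarantee, memory remains exponentially valuable even for the best codes.

## VIII. Conclusion

We have bounded the version age of coded gossip over all perfectly secret causal encoders, for receivers with a decoding buffer. On an SHN in full subscription with fixed rates and $k=o(n)$, the age with memory falls from order $k$ to order $1/n$, and no further. Without memory, the exponential age of [3] is optimal up to an explicit factor under the guarantee of TSS. On large networks in full subscription, it becomes bounded when taps move more slowly than nodes gossip.

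Three questions remain open. For nonsubscribers, Theorem 2 leaves a factor of up to four in general. On heterogeneous networks, its code is tuned to one node, and we do not determine which ages are achievable simultaneously. Finally, our results with memory cover only full subscription.
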